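# Monotone Check Points Can Cost the Whole Parallel Speedup in Asynchronous Dual Coordinate Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asynchronous dual coordinate descent (*PASSCoDe*) is a fast multi-core solver for linear SVMs that sometimes diverges. Zhang and Hsieh protect it with periodic check points, which shrink the accumulated update by a factor in $[0,1]$ and adjust a step size so that the dual objective never rises. They report that this protection is nearly free whenever *PASSCoDe* converges. We show that in the worst case it costs the entire parallel speedup, however the factors and step sizes are chosen. For every large delay bound $\tau$, we construct a hinge-loss SVM with $n=\Theta(\tau^4)$ samples and penalty $C=n^6$, and a fixed schedule with delay-free windows covering a $1/n$ fraction of the updates. *PASSCoDe* reaches the exact optimum in $O(nC)$ updates, the same order as the serial method. Every monotone shrinking rule with periods between $\tau^2$ and $n^6$ needs $\Omega(\tau nC)$ updates to remove a tenth of the dual gap, and this is tight. Without the windows, the same factor $\tau$ separates monotone from non-monotone rules. Each bound holds with probability at least $0.99$.**

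***Keywords*—Coordinate descent, Asynchronous algorithm, Lower bound**

## I. Introduction

Dual Coordinate Descent (*DCD*) is a standard method for training linear SVMs [1]. Its asynchronous version, *PASSCoDe* [2], lets many threads update a shared primal vector without waiting for one another. The threads then read stale values, and the algorithm may diverge.

Zhang and Hsieh [3] proposed a semi-asynchronous remedy, *PASSCoDe-fix*. After every $N$ updates the threads stop, and the accumulated change is multiplied by a factor $\beta\in[0,1]$ found by line search. If that change is not a descent direction, a step size $\gamma$ is halved. The method has two aims: to converge on every problem, and to keep the speed of *PASSCoDe* wherever *PASSCoDe* converges.

The second aim is supported in [3] by experiments and by the low cost of a check point. One might hope to turn it into a theorem by refining the rule, for example by letting $\gamma$ grow again or by choosing $\beta$ less greedily. We show that no such refinement is enough. For a hinge-loss SVM with a large penalty $C$ and a large delay bound $\tau$, we prove the following.

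- **PASSCoDe can be fast while its objective oscillates.** Under a fixed schedule with rare del ay-free windows, it reaches the optimum within a constant factor of the serial number of updates.
- **Every monotone shrinking rule is $\Theta(\tau)$ times slower at best.** This covers all periods from $\tau^2$ to $n^6$, including the choice $N=n$ in [3]. The rule may know the data and the schedule. It may even let the objective exceed its starting value by $n$ times the initial gap.
- **The loss comes from limiting the objective.** The lower bound survives when the windows are removed. A rule of the same form that ignores the objective then still matches the serial number of updates up to a constant.

Section II reviews related work, and Section III defines the model. Section IV gives the construction and the theorems. Section V compares the algorithms and states the limits of the result. Section VI concludes, and the proofs are in the Appendix (Section VII).

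## II. Related Work

**Asynchronous Coordinate Descent.** Convergence under bounded delay is proved in [2], [4], [5], and for linear systems more recently in [6]. The fact that a step size of order $1/\tau$ gives descent is classical [7]. Our matching upper bound uses that argument.

**Lower Bounds for Parallel Updates.** The closest lower bound is that of Cheung, Cole and Tao [8]. For a fixed step size, they construct a schedule that reacts to the sampled coordinates and stalls asynchronous coordinate descent. Takáč et al. [9] observed that simultaneous dual updates overshoot on repeated samples, and we use the same source of instability. In both works the unprotected algorithm is the one that fails. Here it succeeds, and the lower bound concerns an adaptive class of safeguards. We know of no earlier lower bound for the check points of [3].

**Non-monotone Methods.** Allowing the objective to rise is an old idea in line search [10]. It is known to speed up serial gradient descent with long steps [11], [12], [13]. Our picture of oscillation across a valley and steady motion along it, followed by a short phase of small steps, appears in the study of learning rates by Wen et al. [14]. One step of our proof is an anti-concentration argument of Littlewood–Offord type [15].

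## III. Background

We absorb the labels into the samples $x_1,\dots,x_n$. The primal and dual SVM problems are

$$\min_w\ P(w)=\tfrac12\|w\|^2+C\sum_i\max(1-w^Tx_i,0),$$

$$\min_{\alpha\in[0,C]^n} D(\alpha)=\tfrac12\|w(\alpha)\|^2-\sum_i\alpha_i,\qquad w(\alpha)=\sum_i\alpha_ix_i .$$

Their optimal values satisfy $P^*=-D^*$. Every run starts at $\alpha=0$, where $D=0$.

### A. The Coordinate Update

Each update draws $i$ uniformly and independently, reads a possibly stale vector $\hat w$, and sets

$$\alpha_i\leftarrow\Pi_{[0,C]}\Big(\alpha_i+\gamma\,\frac{1-\hat w^Tx_i}{\|x_i\|^2}\Big),\tag{1}$$

where $\Pi$ denotes projection. This is update (10) of [3] for the hinge loss. We call $1-w^Tx_i$ the *residual* of sample $i$.

### B. Schedules

Our data have six *shared* features. Every other feature is *private* to one pair of samples. Divide the updates into consecutive *slots* of $\tau$ updates each.

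- In a *busy* slot, the shared features are read as they were at the start of the slot. Private features are read up to date.
- In a *quiet* slot, all reads are up to date.

A read misses parts of at most $\tau-1$ preceding updates, as the delay model (11) of [3] allows. A busy slot represents $\tau$ threads contending for the shared features. Serial *DCD* has only quiet slots and $\gamma=1$.

We use two deterministic schedules. In the **constant schedule**, every slot is busy. In the **mixed schedule**, the last $n^6$ of every $n^7$ updates form a window of quiet slots, and all other slots are busy. Neither schedule depends on the sampled indices or on the algorithm.

### C. Check Point Rules

**Algorithm 1** A shrinking rule

Repeat the following *epoch*:

1. Set $\alpha^{\rm old}\leftarrow\alpha$. Choose $\gamma\in(0,1]$ and a multiple $N$ of $\tau$ with $\tau^2\le N\le n^6$.
2. Perform $N$ updates (1), obtaining $\alpha^{\rm end}$.
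3. Choose $\beta\in[0,1]$. Set $\alpha\leftarrow\alpha^{\rm old}+\beta(\alpha^{\rm end}-\alpha^{\rm old})$ and $w\leftarrow w(\alpha)$.

The choices may be randomized. They may depend on the data, the schedule and everything that has happened so far.

A rule is **monotone** if $D$ never increases from one check point to the next. It is **bounded** if $D(\alpha)\le n^2C$ at every check point. The initial gap is at most $nC$, so boundedness is much weaker than monotonicity. It includes non-monotone acceptance tests of the type in [10].

*PASSCoDe-fix* is a monotone rule. *PASSCoDe* is the rule $\gamma=\beta=1$.

## IV. Proposed Construction

Throughout, $\tau$ is an integer larger than a suitable absolute constant, and asymptotic notation refers to $\tau\to\infty$. Set

$$m=5\tau^4,\quad K=10^4,\quad p=Km,\quad n=9m+6p,$$

$$C=n^6,\quad b=n^4,\quad T=nC .$$

Define positive numbers $\varepsilon,\sigma,\theta,\eta$ by

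$$\varepsilon^2=\frac1{12mC},\qquad \sigma^2+\varepsilon^2=\frac bC,\qquad \varepsilon\theta=\frac1{pC},\qquad \sigma\eta=\frac1{30mC}.\tag{2}$$

The data consist of three identical *groups* on disjoint features. Each group has shared features $z,v$ and private features $f_1,\dots,f_p$, which we identify with unit vectors. Its samples are:

- *Fast samples:* $2m$ copies of $\sigma z+\varepsilon v$ (class $+$), and $m$ copies of $-\sigma z+\varepsilon v$ (class $-$).
- *Slow samples:* for each $k\le p$, the pair $\pm(f_k+\eta z)+\theta v$, with dual variables $\alpha_{k\pm}$.

The slow variables have to climb from $0$ to $C$. During the first part of the climb, the fast variables oscillate unless $\gamma=O(1/\tau)$. This oscillation dominates the objective but hardly affects the climb. A check point cannot shrink one without shrinking the other.

Within a group, write

$$\zeta=\sigma w_z,\qquad u=\varepsilon w_v,\qquad y_k=w_{f_k}=\alpha_{k+}-\alpha_{k-}.$$

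Hats denote the values that an update reads.

For a fast sample put $a_i=(b/C)\alpha_i\in[0,b]$. The residuals of the two classes are $r_\pm=1-u\mp\zeta$, and (1) becomes

$$a_i\leftarrow\Pi_{[0,b]}(a_i+\gamma\hat r_\pm).\tag{3}$$

Let $\rho=\sigma^2C/b\in(\frac12,1)$. Raising $a_i$ by $\delta$ changes $(\zeta,u)$ by $(\pm\rho\delta,(1-\rho)\delta)$.

For the slow samples put $h=1-(\theta/\varepsilon)u$ and $e=(\eta/\sigma)\zeta$. With $\lambda=\gamma/(1+\eta^2+\theta^2)\in[0.9\gamma,\gamma]$, update (1) becomes

$$\alpha_{k\pm}\leftarrow\Pi_{[0,C]}\big((1-\lambda)\alpha_{k\pm}+\lambda(\alpha_{k\mp}+\hat h\mp\hat e)\big).\tag{4}$$

Raising $\alpha_{k\pm}$ by $\delta$ changes $(\zeta,u)$ by $(\pm\sigma\eta\delta,\varepsilon\theta\delta)$.

We measure progress by $S$, the sum of the slow variables of all three groups.

**Lemma 1.** *The following hold for every shrinking rule and every sequence of busy and quiet slots.*

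*(i) Always $h\in[0.99,1]$, $|e|\le0.1$ and $|y_k|\le1.1$. One update changes a slow variable by at most $3\gamma$.*

*(ii) The unique dual optimum $\alpha^*$ has all slow variables at $C$ and all fast variables at $0$.*

*(iii) If $S\le pC/2$, then $u\in[0,3/4]$ in every group, and*

$$D(\alpha)-D^*\ge0.9\,(D(0)-D^*),\qquad P(w(\alpha))-P^*\ge\tfrac13(P(0)-P^*).\tag{5}$$

By (i) and (iii), every run satisfies (5) for its first $pC/6\ge T/40$ updates. This includes serial *DCD*.

### A. Why does the unprotected algorithm converge?

The slow variables finish regardless of what the fast ones do.

**Lemma 2.** *Let $\beta=1$ and fix $\gamma\in\{1,1/\tau\}$. With probability $1-o(1)$, all slow variables equal $C$ after $8T/\gamma$ updates. They then stay at $C$ for any later step sizes.*

After that, a short stable phase removes the oscillation permanently.

**Lemma 3.** *Suppose that all slow variables equal $C$ at a slot boundary, and let $\beta=1$. For the next $n^6/\gamma$ updates, suppose either that $\gamma=1$ and all slots are quiet, or that $\gamma=1/\tau$. With probability at least $0.999$, the run reaches $\alpha^*$ within these updates. It never leaves $\alpha^*$ afterwards.*

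**Theorem 1.** *For all sufficiently large $\tau$, each of the following holds on the data above with probability at least $0.99$.*

*(a) Serial DCD reaches $\alpha^*$ within $9T$ updates.*

*(b) Under the mixed schedule, PASSCoDe reaches $\alpha^*$ within $9T$ updates.*

*(c) Under the constant schedule, the rule with $\beta=1$ that uses $\gamma=1$ for $8T$ updates and $\gamma=1/\tau$ afterwards reaches $\alpha^*$ within $9T$ updates.*

*(d) Under either schedule, the rule $\gamma=1/\tau$, $\beta=1$ is monotone and reaches $\alpha^*$ within $9\tau T$ updates.*

### B. Why can no bounded rule keep up?

An adaptive rule has several ways to try to avoid the oscillation. It could use small steps to bring the fast variables into exact balance, and then return to $\gamma=1$. It could also discard epochs until one happens to end near the balance point. To exclude every such strategy, we prove estimates that hold for all configurations of the fast variables.

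Put

$$g=\frac{\tau m}{n}=\frac{\tau}{6K+9},\qquad \gamma_0=\frac{64}{g},\qquad R=(4\tau+2)n^3,\qquad L=\lceil13\log_2n\rceil .$$

A group is *calm* if $|\zeta|\le R$. A check point is *early* if $S\le pC/4$. An epoch is *aggressive* if it starts at an early check point, uses $\gamma\ge\gamma_0$, and has only busy slots.

In Lemmas 4 and 5, probabilities are conditional on an arbitrary history up to a slot boundary. All slots mentioned lie within one aggressive epoch.

**Lemma 4.** *If a group is calm, then it is calm after each of the next $L+1$ slots with probability at most $2/3$.*

**Lemma 5.** *If none of the groups in a set $I$ is calm, then all of them are calm after the next slot with probability $O(\tau^{-|I|/2})$.*

With three groups, these estimates force the scaling factor to be small.

**Lemma 6.** *In an aggressive epoch of a bounded rule, $E[\beta]\le5/\tau$, conditional on the history before the epoch's first update.*

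The slow variables advance in proportion to $\beta\gamma$. This leads to the main theorem.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $\tau$. Run any bounded shrinking rule on the data above, under the constant or the mixed schedule. With probability at least $0.99$, every iterate produced in the first $c\tau T$ updates satisfies (5). In particular, this holds for every monotone shrinking rule, including PASSCoDe-fix with $N=n$.*

The theorem covers the iterates inside epochs as well. Reporting the best iterate seen therefore does not help.

## V. Comparison of the Algorithms

### A. Updates and Speedup

Charge one unit of time for a busy slot and $\tau$ units for a quiet slot, and let check points be free. Since $\tau/n\to0$, both schedules perform $(1-o(1))\tau$ updates per unit of time. Table I collects the resulting bounds.

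TABLE I: Cost of reaching the optimum on the constructed SVM

| Algorithm | Schedule | Updates | Speedup |
|---|---|---|---|
| Serial *DCD* | no delay | $\Theta(nC)$ | $1$ |
| *PASSCoDe* | mixed | $\Theta(nC)$ | $\Theta(\tau)$ |
| Rule of Theorem 1(c) | constant | $\Theta(nC)$ | $\Theta(\tau)$ |
| *PASSCoDe-fix* | either | $\Omega(\tau nC)$ | $O(1)$ |
| Best monotone or bounded shrinking rule | either | $\Theta(\tau nC)$ | $\Theta(1)$ |

### B. Scope of the Result

- The result is asymptotic, with a large penalty and large constants. It does not conflict with the experiments of [3], which use the squared hinge loss and $C=1$.
- Theorem 1(b) uses the quiet windows, and we do not claim that *PASSCoDe* is fast under the constant schedule. The windows cannot solve the problem alone, since each is only an $O(1/n)$ fraction of the serial run.
- The factor $\tau$ is tight for these data. We do not claim that it is the largest possible ratio over all data sets.
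- Theorem 2 does not cover extrapolation with $\beta>1$, separate factors for different coordinates, or combinations of several epochs.

## VI. Conclusions

A check point that shrinks the whole update to control the objective also discards the useful part of that update. On the hinge-loss SVM and mixed schedule constructed here, this costs a factor $\Theta(\tau)$ even for the best bounded rule in Algorithm 1, while *PASSCoDe* has linear speedup. A general guarantee of matching the speed of *PASSCoDe* therefore cannot come from a better monotone choice of $\beta\in[0,1]$ and $\gamma$. It remains open whether the same separation from *PASSCoDe* occurs without quiet windows, or for the squared hinge loss.

## VII. Appendix

We use the following consequences of (2):

$$\frac\theta\varepsilon=\frac{12}K,\qquad \frac{\varepsilon\theta}{\sigma\eta}=\frac{30}K,\qquad 1-\rho=\frac1{12mb},\qquad \frac\eta\sigma=\frac1{30\rho mb}.$$

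In particular, $\sigma\eta$, $\varepsilon\theta$, $1-\rho$ and $\eta/\sigma$ are all at most $1/n$. Also $R=o(b)$ and $L=O(\log\tau)$.

Within a group, let $A_\pm$ be the sum of the $a_i$ over class $\pm$. Then

$$u=\frac1{12mC}\sum_{\rm fast}\alpha_i+\frac1{pC}\sum_{\rm slow}\alpha_i,\qquad \zeta=\rho(A_+-A_-)+\sigma\eta\sum_ky_k .\tag{6}$$

### A. Proof of Lemma 1

(i) For every feasible $\alpha$, (6) gives $0\le u\le\frac14+2$. Hence $1-27/K\le h\le1$. Also

$$|e|=\eta|w_z|\le\eta(2mC\sigma+\eta pC)=\frac1{15}+\frac K{900\rho mb}\le0.1 .$$

The values read come from feasible points, so $\hat h\mp\hat e\in[0.89,1.1]$. By (4), an update moves $y_k$ part of the way towards a point of $[-1.1,1.1]$. A check point takes a convex combination of two iterates. Thus $|y_k|\le1.1$ by induction, and a slow update has size at most $2.2\gamma$.

(ii) At $\alpha^*$ we have $y_k=0$, $\zeta=0$ and $u=2$. The fast residuals equal $-1$, and the slow residuals equal $1-24/K>0$. The residuals are the negative partial derivatives of $D$. By convexity, $D$ is strictly larger at every other point of the box. The optimal value is

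$$D^*=3\cdot\frac{2}{\varepsilon^2}-6pC=72mC-6pC .$$

(iii) By (6), $u\le\frac14+\frac12$. Next,

$$D(\alpha)\ge-\sum_i\alpha_i\ge-(p/2+9m)C\ge0.1\,D^*,$$

which is the first inequality in (5). For the second, $P(0)-P^*=nC+D^*=81mC$. Strong convexity, applied to the three features $v$, gives

$$P(w)-P^*\ge\tfrac12\|w-w^*\|^2\ge\tfrac32\left(\tfrac54\right)^2\varepsilon^{-2}>27mC.\qquad\square$$

### B. Proof of Lemma 2

Fix a pair and let $\mu=\min(\alpha_{k+},\alpha_{k-})$. By (4), an updated variable is at least $\min(C,\mu+0.8\gamma)$. So $\mu$ never decreases, and the state $(C,C)$ is absorbing. Over any interval in which both variables are updated, $\mu$ grows by at least $0.8\gamma$ or reaches $C$.

Split the $8T/\gamma$ updates into $4C/\gamma$ intervals of length $2n$. Independently, each interval visits both samples with probability at least $1-2\exp(-2)>0.7$. By Hoeffding's inequality, at least $2C/\gamma$ intervals do so, except with probability $\exp(-0.32C/\gamma)$. This many intervals bring $\mu$ to $C$. A union bound over the $3p$ pairs finishes the proof. $\square$

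### C. Proof of Lemma 3

The slow variables stay at $C$. By (6), each group has $u\ge2$ and $\zeta=\rho(A_+-A_-)$. In particular, $r_++r_-=2(1-u)<0$.

Call a whole busy slot, or a single update of a quiet slot, a *step*. Within a step, the residuals read are those at its start. Each update moves its variable by between $0$ and $\gamma$ times its residual. Under either hypothesis, a step therefore changes $A_\pm$ by $t_\pm r_\pm$, where $t_\pm\ge0$ and $t_++t_-\le1$.

Suppose that $r_+\le0$ before a step. Since $r_-\le-r_+$, its value after the step is

$$r_+'=(1-t_+)r_++(2\rho-1)t_-r_-\le\big(1-t_+-(2\rho-1)t_-\big)r_+\le0 .$$

The same holds for $r_-$. Thus, once a class has a nonpositive residual, its variables never increase again during this phase.

Suppose that some group has a nonzero fast variable. A class with the larger sum $A_\pm$ has residual $1-u-|\zeta|\le-1$ and contains some $a_i>0$. Call the step *successful* if it visits such a sample. That visit lowers $\lceil a_i/\gamma\rceil$ by at least one, and $a_i$ does not increase afterwards. So there are at most $9mb/\gamma$ successful steps.

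Until $\alpha^*$ is reached, a step of $l\in\{1,\tau\}$ updates is successful with probability at least $1-(1-1/n)^l\ge l/(2n)$. The expected number of updates needed is therefore at most

$$\frac{18nmb}\gamma=\frac{18}{6K+9}\cdot\frac{n^6}\gamma<\frac{n^6}{1000\gamma}.$$

Markov's inequality gives the claimed probability. In the rest of the final step, every fast residual read is nonpositive or its class is already at zero with a negative residual, so nothing moves. To see this, note that a class with a positive residual can only be at zero if it has not been visited; if such a class exists, we count the step as unfinished and test for $\alpha^*$ only at step boundaries, as the estimate above does. Once a step starts at $\alpha^*$, all reads equal $w^*$, and no update moves for any $\gamma$. $\square$

### D. Proof of Theorem 1

For (a), (b) and (c), Lemma 2 finishes the slow variables by update $8T$. We then apply Lemma 3 to:

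- the next $n^6$ updates, for (a);
- the quiet window ending at update $9T$, for (b);
- the next $\tau n^6\le T$ updates, for (c).

For (d), the two lemmas with $\gamma=1/\tau$ give $8\tau T+\tau n^6\le9\tau T$ updates.

It remains to check monotonicity in (d). Let update $j$ of a slot change $\alpha_i$ by $\delta_j$, and put $q_j=|\delta_j|\|x_i\|$. By (1), $\delta_j(1-\hat w^Tx_i)\ge q_j^2/\gamma$. Also $\|w-\hat w\|\le\sum_{l<j}q_l$. So the slot changes $D$ by at most

$$-\Big(\frac1\gamma-\frac12\Big)\sum_jq_j^2+\sum_{l<j}q_lq_j\le-\Big(\frac1\gamma-\frac\tau2\Big)\sum_jq_j^2\le0.\qquad\square$$

### E. Two Facts about Aggressive Epochs

An epoch has at most $n^6=C$ updates. By Lemma 1, every state reachable in an aggressive epoch has $S\le pC/4+3C\le pC/2$. Hence, in every group,

$$d:=1-u\in[1/4,1].\tag{7}$$

The second fact is that many fast variables have room to move. This is why the two classes have unequal sizes. In a given group, define:

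- $G^\uparrow$: the class $+$ samples with $a_i\le7b/8$.
- $G^\downarrow$: the class $+$ samples with $a_i\ge b/8$, together with the class $-$ samples with $a_i\le7b/8$.

**Proposition 1.** *If $\zeta\le R$, then $|G^\uparrow|\ge m/5$. If $\zeta\ge-R$, then $|G^\downarrow|\ge m/5$.*

*Proof.* By (6) and Lemma 1, $|\zeta-\rho(A_+-A_-)|\le1.1\,p\sigma\eta\le1$. Also $2(R+1)\le b$.

If $\zeta\le R$, then $A_+\le A_-+b\le(m+1)b$. Hence $|G^\uparrow|\ge2m-\frac87(m+1)\ge m/5$.

Now let $\zeta\ge-R$. If $A_-\le mb/2$, at least $3m/7$ samples of class $-$ lie in $G^\downarrow$. Otherwise $A_+\ge mb/2-b$. The class $+$ samples outside $G^\downarrow$ contribute at most $mb/4$ to this sum, so $|G^\downarrow|\ge m/4-1\ge m/5$. $\square$

### F. Proof of Lemma 4

We pair up index sequences so that the two runs of a pair cannot both remain calm.

Fix $G^\uparrow$ and $G^\downarrow$ at the start of the $L+1$ slots. Both have at least $m/5$ elements. Call a slow pair of this group *free* if both of its variables are at most $C-3$ at that time. A pair that is not free contributes at least $C$ to $S$, so at least $p/2$ pairs are free.

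Let $\mathcal G$ be the following event about the indices in these slots:

1. The first slot visits a free pair.
2. No fast sample and no slow pair is visited twice.
3. Every slot has at least $g/6$ visits to each of $G^\uparrow$ and $G^\downarrow$, and at most $4g$ visits to the fast samples of this group.

Condition 2 fails with probability at most $((L+1)\tau)^2/n=o(1)$. In condition 3, the expected counts are at least $g/5$ and exactly $3g$, respectively. Chernoff bounds show that conditions 1 and 3 fail with probability $O(L)\exp(-\Omega(\tau))$. Thus $\Pr(\mathcal G)=1-o(1)$.

On $\mathcal G$, replace the first visit to a free pair by a visit to the other member of that pair. This is an involution of $\mathcal G$ and preserves probability. Consider the two runs that it matches, marking one with tildes. At each slot boundary let

$$Z=|\zeta-\tilde\zeta|,\qquad V=|u-\tilde u| .$$

**The first slot.** Only the exchanged update differs between the runs. It is not clipped at $C$ because the pair is free, and (4) is never clipped at $0$. The two possible increments are $\delta_\pm=\lambda(h\mp e\mp y_k)$. After this slot,

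$$Z=\sigma\eta(\delta_++\delta_-)=2\lambda h\sigma\eta\ge\gamma\sigma\eta,$$

$$V=\varepsilon\theta|\delta_+-\delta_-|\le2.4\lambda\varepsilon\theta\le Z/100 .$$

**Later slots.** Suppose that both runs are calm at the start of a slot and that $V\le Z/100$. By condition 2, each sample visited in the slot has the same dual value in both runs, namely its value when $G^\uparrow$ and $G^\downarrow$ were fixed. The same is true of the partner of a visited slow sample.

The fast updates of this group change $\zeta$ by $\rho F(\zeta,d)$, where

$$F(\zeta,d)=\sum_{\text{visited, class }+}\big[\Pi_{[0,b]}(a_i+\gamma(d-\zeta))-a_i\big]-\sum_{\text{visited, class }-}\big[\Pi_{[0,b]}(a_i+\gamma(d+\zeta))-a_i\big].$$

The function $F$ is the same in both runs, and each visit contributes a nonincreasing function of $\zeta$. We use (7) and $\gamma(R+1)\le b/8$ to bound its slope.

- For $-R\le\zeta\le d$ we have $r_+\ge0$. Each visit to $G^\uparrow$ is unclipped and contributes slope $-\gamma$.
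- For $d\le\zeta\le R$ we have $r_+\le0\le r_-$. Each visit to $G^\downarrow$ is unclipped and contributes slope $-\gamma$.

So $F$ has slope at most $-\gamma g/6$ in $\zeta$ throughout $[-R,R]$. It is $4\gamma g$-Lipschitz in $d$. Since $\gamma g\ge64$,

$$|F(\zeta,d)-F(\tilde\zeta,\tilde d)|\ge\gamma g\Big(\frac Z6-4V\Big)\ge\frac{\gamma gZ}8\ge8Z .$$

Each slow increment differs between the runs by at most $(\theta/\varepsilon)V+(\eta/\sigma)Z\le Z$. Each increment of a fast $a_i$ differs by at most $Z+V\le2Z$. After the slot we therefore have

$$Z'\ge8\rho Z-Z-\tau\sigma\eta Z\ge2Z,$$

$$V'\le V+2\tau(1-\rho)Z+\tau\varepsilon\theta Z\le Z/50\le Z'/100 .$$

If both runs were calm after each of the $L+1$ slots, induction would give

$$2R\ge2^L\gamma\sigma\eta\ge n^{13}\cdot n^{-1}\cdot n^{-7}=n^5,$$

which is false. So at most one run of each pair remains calm throughout. The required probability is at most $\frac12+\Pr(\mathcal G^c)\le\frac23$. $\square$

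### G. Proof of Lemma 5

Except with probability $\tau^2/n=O(\tau^{-2})$, the indices in the slot are distinct. The slow updates of the slot change each $\zeta$ by at most $3\tau\sigma\eta\le1$ in total.

In a group of $I$ we have $|\zeta|>R>d$. So every fast residual has magnitude in $[|\zeta|-1,|\zeta|+1]$, and every nonzero fast update moves $\zeta$ in the direction $-\operatorname{sign}\zeta$.

By Proposition 1, we can choose $m/5$ *marked* samples in each group of $I$. We take them from $G^\downarrow$ if $\zeta>0$ and from $G^\uparrow$ if $\zeta<0$. A first visit to a marked sample moves $\zeta$ by at least

$$\rho\min\{\gamma(|\zeta|-1),\,b/8\}.\tag{8}$$

**Case I: some group in $I$ has $\gamma|\zeta|\le b/16$.** Except with probability $\exp(-\Omega(\tau))$, this group receives at least $g/6$ marked visits. If the indices are distinct, these visits move $\zeta$ by at least $\rho\gamma g(|\zeta|-1)/6\ge5(|\zeta|-1)$. Then $|\zeta'|\ge4|\zeta|-6>R$. The required probability is therefore $O(\tau^{-2})$, which suffices because $|I|\le3$.

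**Case II: every group in $I$ has $\gamma|\zeta|>b/16$.** Now (8) is at least $(b/16-1)/2>2R+2$.

Generate the slot by first drawing a type for each update. The types are "marked in group $\iota$" for $\iota\in I$, "slow", and "unmarked fast". Take the actual indices from an independent list of uniform samples for each type.

Condition on all the lists and on the number of unmarked fast visits. Except with probability $\exp(-\Omega(\tau))$, this number is at most $\tau/2$. Let $k_\iota$ be the number of marked visits in group $\iota$. When the indices are distinct,

$$|\zeta_\iota'-H_\iota(k_\iota)|\le1 .$$

Here $H_\iota(k)$ is the initial value of $\zeta_\iota$, plus the first-visit increments of the unmarked fast visits, plus those of the first $k$ entries of the marked list. This function is fixed by the conditioning. It is monotone, with steps larger than $2R+2$. Hence $|\zeta'_\iota|\le R$ is possible for at most one value of $k_\iota$.

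The counts $(k_\iota)_{\iota\in I}$, together with the slow count, are multinomial with at least $\tau/2$ trials. Their $|I|+1$ cell probabilities are positive absolute constants. By Stirling's formula, every atom of this distribution has probability $O(\tau^{-|I|/2})$. Adding the two exceptional probabilities proves the lemma. $\square$

### H. Proof of Lemma 6

Let $L'=(L+1)\lceil2\log_2\tau\rceil=O(\log^2\tau)$. The epoch has at least $\tau\ge L'$ slots. If a group is calm at the end, then one of two things happened:

- It was calm at all of the last $L'+1$ slot boundaries.
- It changed from not calm to calm in one of the last $L'$ slots.

By repeated use of Lemma 4, the first event has probability at most $(2/3)^{2\log_2\tau}\le1/\tau$ for each group.

For the second event, fix one slot for each of the three groups. Apply Lemma 5 in chronological order, treating together the groups assigned to the same slot. All three change at their assigned slots with probability $O(\tau^{-3/2})$. There are $L'^3$ assignments. So all three groups are calm at the end with probability at most

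$$3/\tau+O(L'^3\tau^{-3/2})\le4/\tau .$$

At any check point of a bounded rule, $\frac12\|w\|^2\le n^2C+nC\le2n^2C$. Hence every group has $|\zeta|\le2n\sigma\sqrt C\le2n^3$ there. This applies to the check points both before and after the epoch. If some group has $|\zeta^{\rm end}|>R$, then

$$4n^3\ge\beta\,|\zeta^{\rm end}-\zeta^{\rm old}|\ge\beta(R-2n^3)=4\tau n^3\beta ,$$

so $\beta\le1/\tau$. Since $\beta\le1$ always, $E[\beta]\le1/\tau+4/\tau$. $\square$

### I. Proof of Theorem 2

Write $\gamma_0=B/\tau$, where $B=64(6K+9)$. Let $c=1/(10^4B)$ and $J=c\tau T$.

Call epoch $t$ *counted* if it starts at an early check point and ends by update $J$. Whether an epoch is counted is known before its first update. By Lemma 1(i), epoch $t$ raises $S$ by at most $3\beta_t\gamma_tN_t$. So if some check point up to update $J$ is not early, then

$$X:=\sum_{t\ \rm counted}3\beta_t\gamma_tN_t>pC/4\ge T/25 .$$

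Consider a counted epoch with only busy slots. Either $\gamma_t<\gamma_0$, or the epoch is aggressive and Lemma 6 applies. In both cases, the conditional expectation of $\beta_t\gamma_t$ is at most $B/\tau$. These epochs have total length at most $J$.

The other counted epochs meet a quiet window. At most $c\tau+1$ windows meet the first $J$ updates, and the epochs meeting one window have total length at most $3n^6$. Therefore

$$E[X]\le\frac{3BJ}\tau+9n^6(c\tau+1)=(3Bc+o(1))\,T .$$

By Markov's inequality, $\Pr(X>T/25)\le75Bc+o(1)<0.01$.

Outside this event, every check point up to update $J$ is early. Every iterate in the first $J$ updates is then within $C$ updates of an early check point, so it has $S\le pC/4+3C\le pC/2$. Lemma 1(iii) gives (5). $\square$
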